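# Minimax Accuracy of Differentially Private Federated Learning with One Sampled Record per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private federated methods such as the cubic Newton scheme DP-FCRN, each client samples one record per round, processes it, and uploads a noisy, possibly sparsified message. We determine the best accuracy attainable by any protocol of this form. With $n$ clients, $m$ records per client, $T$ rounds and $k$-bit messages, the minimax excess loss for smooth strongly convex problems in dimension $d$ has order
$$\min\Big\{1,\frac{d}{nT\min\{d,\,k,\,\log(1+\Gamma/T)\}}\Big\},\qquad \Gamma=\frac{m^2\varepsilon^2}{\log(1/\delta)},$$
for polynomially small $\delta$ and after a short burn-in. The lower bound allows arbitrary adaptive local computation and assumes only that the whole transcript is $(\varepsilon,\delta)$-private. Consequently, the best attainable accuracy requires $\Omega(\Gamma)$ rounds even with Hessians, and sparsification cannot remove the factor $d$. The factor $\log(1/\delta)$ is unavoidable even in dimension one. We extend the lower bound to minibatches and show that Gaussian noisy SGD matches it up to constants in the polynomial parameter regime.

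## 1 Introduction

In federated learning, clients train a common model through a server and keep their records local. Messages can still expose those records, so they are randomized to satisfy differential privacy (DP). In a common design, each client draws a random record or batch, computes a message from it, and starts afresh in the next round. We call such protocols *memoryless*. Examples are noisy stochastic gradient descent (SGD) (Bassily et al., 2014) and its federated versions (Girgis et al., 2021; Lowy and Razaviyayn, 2023).

Huo et al. (2024) seek gains within this design from curvature and compression. In their algorithm DP-FCRN, a client builds a cubic model from the gradient and Hessian of one sampled record. It minimizes the model with a noisy solver and uploads a random subset of the coordinates of the step. Like Hu et al. (2021), they argue that dropping coordinates strengthens privacy. They state an excess loss that is proportional to the number of retained coordinates and decays like $m^{-2}$, after a number of rounds growing like $\log\log m$. We ask what this design can deliver when the solver, the noise and the compressor are all chosen optimally.

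Existing lower bounds do not answer this question. Those of Bassily et al. (2014) and Lowy and Razaviyayn (2023) describe the limiting cost of privacy, but not the number of sampled rounds needed to reach it. The multi-round bound of Auddy et al. (2026) splits the sample across rounds. Sharp rates are known when each message uses a fresh independent sample and is itself locally private or short (Duchi and Rogers, 2019; Chen et al., 2020; Acharya et al., 2021). Räisä et al. (2024) and Ertan and van Dijk (2026) study the noise required by subsampled Gaussian mechanisms. Asi et al. (2024) show that unbiased shuffle protocols need many messages per user.

The closest work is that of Menart and Nikolov (2025). They prove that small batches increase the gradient complexity of nonsmooth optimization when every message is private with respect to its batch. That bound saturates at about $d$ distinct queries. For smooth losses they treat all private optimizers, but bound only the total number of gradients, which does not distinguish batch sizes.

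Two obstacles arise when only the whole transcript must be private. First, an interactive protocol need not obey any useful per-message budget (Joseph et al., 2019). Second, records are reused, so later messages can exploit what earlier ones revealed about the dataset. We overcome both by tracking the posterior of one record given all the others. Table 1 compares the results.

**Table 1.** Lower bounds for private learning with $T$ rounds and batch size $b$.

| Work | Privacy imposed on | Messages | Dependence on $T,b$ |
|---|---|---|---|
| Acharya et al. (2021) | each message | arbitrary, fresh samples | $b=1$ |
| Menart and Nikolov (2025), nonsmooth | each message | arbitrary | up to about $d$ queries |
| Menart and Nikolov (2025), smooth | output | unrestricted | product $Tb$ only |
| Ertan and van Dijk (2026) | transcript | Gaussian | noise level only |
| This paper | transcript | arbitrary, memoryless | all $T$ and $b\le m/2$; tight for $b=1$ |

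The paper makes three contributions.

1. We prove a converse to subsampling amplification and advanced composition for all adaptive memoryless protocols (**Theorem 1**).
2. We determine the minimax excess loss for one record per round, up to universal constants and a burn-in term (**Theorem 2**). In particular, the rate stated for DP-FCRN is unattainable for large $m$.
3. We prove a lower bound for minibatches and identify when Gaussian noisy SGD attains it (**Theorem 3**).

The upper bounds combine known ingredients. The new results are the lower bounds.

Section 2 defines the model and Section 3 gives the matching algorithm. Sections 4 and 5 treat privacy and accuracy, and Section 6 concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. We put $\Psi(u,x)=u\log(1+x/u)$, with $\Psi(0,x)=0$.

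## 2 Preliminaries and Problem Formulation

### 2.1 Basic Setup

Client $i\in[n]$ holds records $\zeta_i^{(1)},\dots,\zeta_i^{(m)}$. The goal is to minimize
$$f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m l(x,\zeta_i^{(j)})$$
over a compact box $\mathcal X\subset\mathbb R^d$. The minimizer is denoted by $x^*$.

**Assumption 1.** For every record $\zeta$, the loss $l(\cdot,\zeta)$ is $\mu$-strongly convex and $L_1$-smooth on $\mathcal X$. Each coordinate of its gradient is at most $L_0/\sqrt d$ in absolute value.

We write $\kappa=L_1/\mu$. All our lower bounds use the problem
$$\mathcal X=[-r,r]^d,\qquad l(x,z)=\frac\mu2\|x-rz\|^2,\qquad z\in\{\pm1\}^d,\qquad r=\frac{L_0}{2\mu\sqrt d}.\tag{1}$$
Huo et al. also require a Lipschitz Hessian whose rows have norm at most $L_1/\sqrt d$. This forces $L_1\ge\mu\sqrt d$, and then (1) satisfies both conditions. Our theorems therefore hold for their class as well.

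### 2.2 Memoryless Protocols

**Definition 1.** A *memoryless protocol* with $T$ rounds and batch size $b\le m/2$ starts from a public random seed. Let $\mathcal H_t$ consist of the seed and all messages of rounds $1,\dots,t$. In round $t$, each client independently does the following.

- It draws $b$ of its records uniformly without replacement, in random order and independently of the past.
- It sends a message that is an arbitrary function of the values of these records, of $\mathcal H_{t-1}$, and of fresh private randomness.

The output $\hat x$ is any function of $\mathcal H_T$. The protocol uses *$k$ bits* if messages lie in $\{0,1\}^k$, and $k=\infty$ means that they are unrestricted.

The rules may differ between clients and rounds. They may use derivatives of any order and any number of local iterations. DP-FCRN is memoryless with $b=1$ for every choice of its parameters.

### 2.3 Threat Model and DP

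The adversary sees the transcript $\mathcal H_T$ and may know all records but one.

**Definition 2.** A protocol is *$(\varepsilon,\delta)$-DP* if
$$\mathbb P_\zeta(\mathcal H_T\in\mathcal O)\le e^\varepsilon\,\mathbb P_{\zeta'}(\mathcal H_T\in\mathcal O)+\delta$$
for every event $\mathcal O$ and all data $\zeta,\zeta'$ that differ in one record of one client.

Throughout,
$$\Lambda=\log(1/\delta),\qquad \Gamma=m^2\varepsilon^2/\Lambda,\qquad q=b/m.$$

**Assumption 2.** $m\ge2$, $\ 0<\varepsilon\le1$, $\ 0<\delta\le m^{-4}d^{-1}$, and $m\varepsilon\ge\Lambda^3$.

These conditions give $m\ge(4\log m)^3$, hence $m\ge320$ and $\Lambda\ge8$. We have not optimized the exponents.

**Lemma 1** (Standard privacy bounds).

(a) Adding $\mathcal N(0,\Delta^2\nu^{-1}I_d)$ to a function of sensitivity $\Delta$ is $(\nu/2+\sqrt{2\nu\log(1/\delta_0)},\delta_0)$-DP (Bun and Steinke, 2016).

(b) An $(\varepsilon_0,\delta_0)$-DP map applied to a uniform batch is $(q(e^{\varepsilon_0}-1),q\delta_0)$-DP (Balle et al., 2018).

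(c) For any $\delta'\in(0,1)$, an adaptive composition of $T$ maps that are $(\varepsilon_1,\delta_1)$-DP is $(\varepsilon_1\sqrt{2T\log(1/\delta')}+T\varepsilon_1(e^{\varepsilon_1}-1),\,T\delta_1+\delta')$-DP (Dwork et al., 2010).

### 2.4 Problem Statement

Define
$$\mathcal E(T,b,k)=\sup_{(\mathcal X,l)}\ \inf_{\text{protocols}}\ \sup_{\zeta}\ \mathbb E[f(\hat x)-f(x^*)].$$
The first supremum is over problems satisfying Assumption 1. The infimum is over $(\varepsilon,\delta)$-DP memoryless protocols with parameters $T,b,k$. We address three questions.

(a) How many rounds does a given accuracy require when $b=1$?

(b) How far can messages be compressed without loss?

(c) What is gained by a larger batch?

## 3 Main Algorithm

First-order information suffices to match the lower bounds. Put
$$\varepsilon_0=\log\Big(1+\frac14\sqrt{\frac{\Gamma}{Tb^2}}\Big),\qquad \nu=\frac{\varepsilon_0^2}{9\log(2T/\delta)},$$
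$$k_0=\min\{d,k,\lceil\varepsilon_0\rceil\},\qquad \gamma=\tanh\frac{\min\{1,\varepsilon_0\}}4 .$$

**Algorithm 1.** The server runs the stochastic gradient method of Lemma 4 (Appendix A). Round $t$ proceeds as follows.

1. The server broadcasts its query point $x_t\in\mathcal X$.
2. Client $i$ draws a batch and computes its average gradient $g_{i,t}$ at $x_t$.
3. The client applies one of two rules, fixed in advance.
   - *Sparse rule* ($b=1$). The seed specifies a fresh uniform set $c_{i,t}\subset[d]$ of size $k_0$. For each $h\in c_{i,t}$, the client sends an independent sign with mean $\gamma\sqrt d\,[g_{i,t}]_h/L_0$. The server pads the signs with zeros and multiplies by $L_0\sqrt d/(k_0\gamma)$.
   - *Gaussian rule* (any $b$). The client sends $g_{i,t}+\mathcal N\big(0,4L_0^2b^{-2}\nu^{-1}I_d\big)$.
4. The server uses the average of the $n$ resulting vectors as its estimate of $\nabla f(x_t)$.

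The sparse rule is coordinate sampling followed by randomized response, in the spirit of Chen et al. (2020) and Girgis et al. (2021).

## 4 Privacy Analysis

**Proposition 1.** *Under Assumption 2, Algorithm 1 is $(\varepsilon,\delta)$-DP with either rule.*

*Proof.* Under the sparse rule, each sign has likelihood ratio at most $(1+\gamma)/(1-\gamma)=e^{\min\{1,\varepsilon_0\}/2}$. The message is therefore $(\varepsilon_0,0)$-DP in its batch. Since $\varepsilon_0\le\Lambda$, Lemma 1(a) shows that the Gaussian message is $(\varepsilon_0,\delta/(2T))$-DP in its batch.

By Lemma 1(b), each round is $(\varepsilon/(4\sqrt{T\Lambda}),\delta/(2T))$-DP. Lemma 1(c) with $\delta'=\delta/2$ gives a total privacy loss of at most $\varepsilon/2+\varepsilon^2/(8\Lambda)\le\varepsilon$. ∎

For the converse, consider any protocol on records in $\{\pm1\}^d$. For $\theta\in[-\frac12,\frac12]^d$, draw all $nm$ records independently from the product distribution $P_\theta$ with mean $\theta$. Writing $z_1,\dots,z_m$ for the records of one client, define the *leakage*
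$$\beta=\sup_{\theta,\ \text{client}}\ \mathbb E\,\big\|\mathbb E[z_1\mid z_2,\dots,z_m,\mathcal H_T]-\theta\big\|^2 .$$

**Theorem 1.** *Under Assumption 2, every $(\varepsilon,\delta)$-DP memoryless protocol satisfies the following.*

*(i) $m^2\beta\le C\,Tb^2\log\big(1+m^2\varepsilon^2/(Tb^2)\big)$.*

*(ii) If $b=1$ and the protocol uses $k$ bits, then $m^2\beta\le C\,T\min\{d,k,\log(1+\Gamma/T)\}$.*

*(iii) If $d=1$, then $m^2\beta\le C\,Tb$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The proof bounds the increments of the posterior density of $z_1$ in two norms. Exchangeability makes each increment $O(q)$ in $L^1$, in mean square, however often the records have been reused. Privacy makes the sum of their squared $L^2$ norms $O(\varepsilon^2)$. The level-one inequality on the cube then produces the logarithm in (i).

For (ii), we replace about $\Lambda/\varepsilon$ records at once. Group privacy grows linearly in the number of replaced records, whereas the divergence accumulated by single-record messages grows quadratically. This gains the factor $\Lambda$. Steinke and Ullman (2016) used group privacy to obtain such a factor for unrestricted mechanisms in high dimension. Here it appears in every dimension.

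## 5 Convergence Analysis

Small leakage forces large error. Let $\bar z$ be the average of all $nm$ records.

**Lemma 2.** *Suppose that Assumption 2 holds and that an $(\varepsilon,\delta)$-DP memoryless protocol has $m^2\beta\le Q$. Then every estimator $\hat u(\mathcal H_T)$ satisfies, on some dataset,*
$$\frac1d\,\mathbb E\|\hat u-\bar z\|^2\ge c\min\Big\{1,\frac d{nQ}\Big\}.$$

*Proof.* See Appendix C. ∎

Denote the burn-in term by $\omega_T=\min\{1/T,\ e^{-cT/\sqrt\kappa}\}$.

**Theorem 2** (One record per round). *Under Assumption 2, let $n,T\ge1$ and $1\le k\le\infty$, and put*
$$\mathcal R=\min\Big\{1,\ \frac{d}{nT\min\{d,\,k,\,\log(1+\Gamma/T)\}}\Big\}.$$
*Then*
$$c\,\frac{L_0^2}{\mu}\,\mathcal R\ \le\ \mathcal E(T,1,k)\ \le\ C\,\frac{L_0^2}{\mu}\,(\mathcal R+\omega_T).$$
*In particular, $\mathcal E(T,1,k)=\Theta(L_0^2\mathcal R/\mu)$ if $T\ge C\sqrt\kappa\log(2nT)$. The same holds for every $T$ if $d\ge n\log(1+\Gamma)$.*

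**Theorem 3** (Minibatches). *Under Assumption 2, for all $n,T\ge1$ and $b\le m/2$,*
$$\mathcal E(T,b,\infty)\ \ge\ c\,\frac{L_0^2}\mu\min\Big\{1,\ \frac1{nTb}+\frac{d}{nTb^2\log\big(1+m^2\varepsilon^2/(Tb^2)\big)}\Big\}.$$
*If $Tb^2\le\Gamma$, the Gaussian rule has excess loss at most*
$$C\,\frac{L_0^2}\mu\min\Big\{1,\ \frac1{nTb}+\frac{d\Lambda}{nTb^2\log^2\big(1+\Gamma/(Tb^2)\big)}+\omega_T\Big\}.$$
*If $Tb^2\le m^{-a}\Gamma$ and $\delta\ge m^{-1/a}$ for some $a>0$, then apart from $\omega_T$ the two bounds agree up to a factor depending only on $a$.*

*Proof of Theorems 2 and 3.* See Appendix D. ∎

**Remark 2** (Rounds). The best accuracy over all $T$ has order $L_0^2d/(\mu n\Gamma)$ when $d\le n\Gamma$. Suppose a protocol with $b=1$ comes within a factor $K$ of this value, where $Kd/(n\Gamma)<c$. Since $T\log(1+\Gamma/T)\le\sqrt{T\Gamma}$, Theorem 2 forces
$$T\ge \frac{c\,m^2\varepsilon^2}{K^2\log(1/\delta)}.$$
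Thus the roughly quadratic number of steps taken by the single-record SGD of Bassily et al. (2014) is necessary for every memoryless single-record method, including those that use Hessians.

**Remark 3** (Sparsification and DP-FCRN). The bound for $k=\infty$ covers every compressor, so sparsification cannot replace $d$ by the number of retained coordinates. It does save communication: $\min\{d,\lceil\log(1+\Gamma/T)\rceil\}$ one-bit coordinates are as good as unrestricted messages, up to constants.

No choice of parameters lets DP-FCRN reach error $\tilde O(m^{-2})$ in $O(\log\log m)$ rounds for large $m$. This conclusion does not depend on Assumption 2 or on privacy, because the classical sampling bound $cL_0^2/(\mu nT)$ already excludes it (see the end of Appendix C). Theorem 2 identifies the additional factor that privacy costs.

**Remark 4** (The role of $\delta$). For $d=1$, clients with access to all their records solve (1) with error $O(L_0^2/(\mu nm^2\varepsilon^2))$ by adding Laplace noise to their means. Memoryless single-record protocols lose a factor $\log(1/\delta)$, however many adaptive rounds they use.

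Some restriction on $\delta$ in terms of $d$ is necessary. Revealing the sampled record with probability $\delta m/T\le1$ in each round is $(0,\delta)$-DP. It solves (1) with the dimension-free error $O(L_0^2/(\mu n\delta m))$.

**Remark 5** (Memory). A client that keeps a secret running sum can simulate a batch of size $b$ in $b$ single-record rounds. Fix $\kappa$ and suppose $d\ge\sqrt\Gamma$. Apply Theorem 3 with $T'=\lceil C\sqrt\kappa\log(nm)\rceil$ batches of size $\lfloor\sqrt{\Gamma/T'}\rfloor$, assuming $T'\le\Gamma$. This gives error $\tilde O(L_0^2d/(\mu n\Gamma))$ in $\tilde O(m\varepsilon)$ single-record rounds. By Remark 2, memoryless clients need $\tilde\Omega(m^2\varepsilon^2)$ rounds whenever this accuracy is nontrivial.

## 6 Conclusion and Future Work

We determined the minimax accuracy of private federated learning when each message is computed from one freshly sampled record. After burn-in, a sparse first-order protocol is optimal up to constants among all adaptive protocols of this form. A polynomial improvement requires a change of design, such as larger batches or secret client state.

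Two questions remain open. One is the exact dependence on $\delta$ for $b>1$ outside the polynomial regime. The other is how the rate interpolates between Theorem 2 and Remark 5 when clients may keep a limited number of secret bits.

## Appendix A. Supporting Lemmas

The function $\Psi$ is nondecreasing in both arguments and satisfies $\Psi(u,x)\le x$. As the perspective of $\log(1+x)$, it is concave and homogeneous of degree one. Hence, for nonnegative integrable $u_t,x_t$,
$$\sum_t\mathbb E\,\Psi(u_t,x_t)\le\Psi\Big(\sum_t\mathbb Eu_t,\ \sum_t\mathbb Ex_t\Big).\tag{2}$$

The next lemma is a form of the level-one inequality. Its proof follows Impagliazzo et al. (2014).

**Lemma 3.** *Let $P=P_\theta$ and $g:\{\pm1\}^d\to\mathbb R$. With norms taken in $L^p(P)$,*
$$\|\mathbb E_P[(z-\theta)g(z)]\|^2\le8\,\Psi(\|g\|_1^2,\|g\|_2^2).$$

*Proof.* First let $g\ge0$ be nonzero, and put $P'=gP/\|g\|_1$. Apply Pinsker's inequality in each coordinate, then superadditivity of relative entropy with respect to a product measure, and then Jensen's inequality:
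$$\|\mathbb E_{P'}z-\theta\|^2\le2\,\mathrm{KL}(P'\|P)\le2\log(\|g\|_2^2/\|g\|_1^2).$$
This is the claim with constant $2$. For general $g$, apply it to the positive and negative parts and use the monotonicity of $\Psi$. ∎

**Lemma 4.** *Under Assumption 1, $T$ conditionally unbiased estimates of $\nabla f$ with variance at most $\sigma^2$ suffice to find $\hat x\in\mathcal X$ with*
$$\mathbb Ef(\hat x)-f(x^*)\le C\Big(\frac{\sigma^2}{\mu T}+\frac{L_0^2}\mu\,\omega_T\Big).$$
*Moreover, every point of $\mathcal X$ has excess loss at most $L_0^2/(2\mu)$.*

*Proof.* The last statement follows from strong convexity and $\|\nabla f\|\le L_0$. Projected SGD with weighted averaging has error at most $2(L_0^2+\sigma^2)/(\mu(T+1))$ (Lacoste-Julien et al., 2012). From an initial gap at most $V_0$, the multistage method of Ghadimi and Lan (2013) reaches expected error $\alpha$ in
$$O\big(\sqrt\kappa\max\{1,\log(V_0/\alpha)\}+\sigma^2/(\mu\alpha)\big)$$
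steps. Take $V_0=L_0^2/(2\mu)$ and use the better of the two methods. ∎

**Lemma 5** (van Trees inequality; Gill and Levit, 1995). *Let $\theta$ have independent coordinates with density $2\cos^2(\pi\theta_h)$ on $[-\frac12,\frac12]$. If the Fisher information matrix of a regular experiment has trace at most $F$ for all $\theta$, then every estimator satisfies $\mathbb E\|\hat u-\theta\|^2\ge d^2/(F+4\pi^2d)$.*

## Appendix B. Proof of Theorem 1

Fix $\theta$ and a client, and let $\beta_\theta$ be the expectation in the definition of $\beta$. Write $P=P_\theta$, $Z=(z_1,\dots,z_m)$ and $W=(z_2,\dots,z_m)$. In round $t$, let $I_t\subset[m]$ be the client's batch indices and $y_t$ its message.

The letters $z,z'$ denote points of the cube. The symbol $\mathbb E_P$ and the norms $\|\cdot\|_p$ average over these points only, independently under $P$. Since the cube is finite, the possible message laws in a round have densities with respect to a common measure.

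We use two structural facts.

- The likelihood of the transcript has one factor per client. Hence the clients' datasets are independent given $\mathcal H_t$.
- The records $z_1,\dots,z_m$ are exchangeable given $\mathcal H_t$. Call a function of $(Z,\mathcal H_T)$ *symmetric* if reordering $Z$ leaves it unchanged. For symmetric $\Phi\ge0$, the $m$ quantities $\mathbb E[\Phi\mathbf 1\{j\in I_t\}]$ are equal and sum to $b\,\mathbb E\Phi$. Thus
$$\mathbb E[\Phi\,\mathbf 1\{1\in I_t\}]=q\,\mathbb E\Phi.\tag{3}$$

### Step 1: Stopping the posterior

Let $\mathcal F_t=\sigma(W,\mathcal H_t)$ and $\pi_t(z)=\mathbb P(z_1=z\mid\mathcal F_t)/P(z)$. This is a martingale with $\pi_0=1$. It is the density of $\mathbb P_z=\mathbb P(\cdot\mid z_1=z)$ with respect to $\mathbb P$ on $\mathcal F_t$. Averaging Definition 2 gives, for $E\in\mathcal F_T$,
$$\mathbb P_z(E)\le e^\varepsilon\mathbb P(E)+\delta,\qquad \mathbb P(E)\le e^\varepsilon\mathbb P_z(E)+\delta .$$

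Let $\tau(z)$ be the first $t\le T$ at which $\pi_t(z)\notin[e^{-2\varepsilon},e^{2\varepsilon}]$, with $\tau(z)=\infty$ if there is none. If $E$ is the event of an upward exit, then $\mathbb P_z(E)\ge e^{2\varepsilon}\mathbb P(E)$. Therefore
$$\mathbb P(E)\le\mathbb P_z(E)\le\delta/(1-e^{-\varepsilon})\le2\delta/\varepsilon.$$
A downward exit is handled by exchanging the two measures. Thus
$$\mathbb P(\tau(z)\le T),\ \ \mathbb P_z(\tau(z)\le T)\ \le\ \eta:=\frac{4\delta}\varepsilon\le\frac4{m^3d}.\tag{4}$$

Define the decreasing sets and events
$$S_t=\{z:\tau(z)>t\},\qquad A_t=\{z_1\in S_t,\ P(S_t)\ge\tfrac12\}.$$
By (4), $\mathbb E\,P(S_T^c)\le\eta$ and $\mathbb P(z_1\notin S_T)\le\eta$. Markov's inequality then gives $\mathbb P(A_T^c)\le3\eta$.

### Step 2: Reduction to a kernel

Let $K_t(z)$ be the density at $y_t$ of the client's message, given $\mathcal H_{t-1}$, if its dataset were $(z,W)$. Then
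$$K_t(z)=qB_t(z)+(1-q)B_t^0,$$
where $B_t(z)$ is the density given $1\in I_t$, and $B_t^0$ does not depend on $z$. Bayes' rule reads
$$\pi_t(z)=\pi_{t-1}(z)K_t(z)/M_t,\qquad M_t=\mathbb E_P[\pi_{t-1}K_t].$$

On $A_t$, let $\rho_t$ be the probability density with respect to $P$ that is proportional to $\pi_{t-1}\mathbf 1_{S_t}$, and put $\bar K_t=\mathbb E_P[\rho_tK_t]$. For $z\in S_t$, the definition of $\tau$ gives
$$e^{-2}\le\rho_t(z)\le2e^4,\qquad K_t(z)/M_t,\ \ \bar K_t/M_t\in[e^{-4\varepsilon},e^{4\varepsilon}].\tag{5}$$
Define
$$G_t(z,z')=\frac{K_t(z)-K_t(z')}{\bar K_t}\quad\text{if $A_t$ holds and }z,z'\in S_t,$$
and $G_t(z,z')=0$ otherwise. By (5), $|G_t|\le C\varepsilon$.

Now reveal $z_1$ as soon as $A_t$ fails. That is, use the filtration $\mathcal G_t=\sigma(\mathcal F_t,\mathbf 1_{A_t},z_1\mathbf 1_{A_t^c})$, to which $G_t$ is adapted. Put $v_t=\mathbb E[z_1\mid\mathcal G_t]$, so that $v_0=\theta$. Jensen's inequality and orthogonality of martingale increments give
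$$\beta_\theta\le\sum_{t=1}^T\mathbb E\|v_t-v_{t-1}\|^2 .$$
Outside $A_t$, only the increment at the first failure can be nonzero. These terms contribute at most $4d\cdot3\eta$.

On $A_t$, the conditional density of $z_1$ given $\mathcal G_t$ is $\rho_tK_t/\bar K_t$. Its density given $\mathcal G_{t-1}$ is proportional to $\pi_{t-1}\mathbf 1_{S_{t-1}}$, which is within $C\,P(S_{t-1}\setminus S_t)$ of $\rho_t$ in total variation. Hence, on $A_t$,
$$v_t-v_{t-1}=\mathbb E_P\big[(z-\theta)\rho_t(z)\rho_t(z')G_t(z,z')\big]+e_t,\qquad \|e_t\|\le C\sqrt d\,P(S_{t-1}\setminus S_t).$$
The errors satisfy $\sum_t\mathbb E[\mathbf 1_{A_t}\|e_t\|^2]\le Cd\,\mathbb EP(S_T^c)\le Cd\eta$.

For any kernel $G$, the function $g(z)=\rho_t(z)\,\mathbb E_{z'\sim P}[\rho_t(z')G(z,z')]$ satisfies $\|g\|_p\le C\|G\|_p$ for $p=1,2$. Lemma 3, (2) and (4) now show that every decomposition $G_t=G_t^{(1)}+G_t^{(2)}$ yields
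$$\beta_\theta\le\frac C{m^3}+C\sum_{\ell=1,2}\Psi\Big(\sum_t\mathbb E\|G_t^{(\ell)}\|_1^2,\ \sum_t\mathbb E\|G_t^{(\ell)}\|_2^2\Big).\tag{6}$$
All right-hand sides in Theorem 1 are at least a positive constant, so the term $C/m^3$ can be absorbed.

### Step 3: The $L^1$ bound

We have $\mathbb P(1\in I_t\mid\mathcal F_t,z_1)=qB_t(z_1)/K_t(z_1)$. Therefore, on $A_t$,
$$p_t:=\mathbb P(1\in I_t\mid\mathcal G_t)=q\,\mathbb E_P[\rho_tB_t]/\bar K_t.$$
Since $|K_t(z)-K_t(z')|\le q(B_t(z)+B_t(z'))$, we have $\|G_t\|_1\le2q\,\mathbb E_P[\mathbf 1_{S_t}B_t]/\bar K_t$ on $A_t$. By (5), this gives two bounds:
$$\|G_t\|_1\le Cp_t,\qquad \|G_t\|_1\le Cq\,\frac{\mathbb E_P[B_t]}{K_t(z_1)}.\tag{7}$$

Let $\xi\ge0$ be $\mathcal G_t$-measurable, and suppose $\xi\le\Phi$ for a symmetric $\Phi$. The first bound in (7) and identity (3) give
$$\mathbb E\big[\|G_t\|_1\,\xi\big]\le C\,\mathbb E[p_t\xi]=C\,\mathbb E[\xi\,\mathbf 1\{1\in I_t\}]\le Cq\,\mathbb E\Phi.\tag{8}$$

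Consider a batch made of one fresh draw from $P$ and $b-1$ records drawn without replacement from all of $Z$, in random order. Let $\tilde B_t$ be the density at $y_t$ of the resulting message. The $b-1$ records avoid index $1$ with probability at least $1/2$, so $\mathbb E_P[B_t]\le2\tilde B_t$.

The ratio $\tilde B_t/K_t(z_1)$ is symmetric. Its mean is at most one, because its denominator is the true density of $y_t$ given $(Z,\mathcal H_{t-1})$. By the second bound in (7), we may apply (8) with $\xi=\|G_t\|_1$ and $\Phi=Cq\tilde B_t/K_t(z_1)$. This yields
$$\mathbb E\|G_t\|_1^2\le Cq^2.\tag{9}$$

### Step 4: The $L^2$ bound and part (i)

Fix $z$, and put
$$Y_t=(\pi_t(z)-\pi_{t-1}(z))^2\,\mathbf 1\{t<\tau(z)\},\qquad V(z)=\sum_{t\le T}Y_t.$$
The convex function $\phi(x)=(\sqrt x-1)^2$ satisfies
$$\phi(x)-\phi(y)-\phi'(y)(x-y)=(\sqrt x-\sqrt y)^2/\sqrt y,$$
which is at least $c(x-y)^2$ for $x,y\in[e^{-2},e^2]$. Since $\pi_t(z)$ is a martingale,
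$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le C\,\mathbb E[\phi(\pi_t(z))-\phi(\pi_{t-1}(z))\mid\mathcal F_{t-1}].$$
Using $\phi(x)\le1+x$ and (4), we obtain
$$\mathbb EV(z)\le C\,\mathbb E\phi(\pi_T(z))\le C(\varepsilon^2+\eta)\le C\varepsilon^2.$$

On $\{t<\tau(z)\}$, the same telescoping gives $\mathbb E[\sum_{s>t}Y_s\mid\mathcal F_t]\le C(1+\pi_t(z))\le C$. Also $Y_t\le C$. Hence
$$\mathbb EV(z)^2\le2\sum_t\mathbb E\Big[Y_t\sum_{s\ge t}Y_s\Big]\le C\,\mathbb EV(z)\le C\varepsilon^2.$$

Bayes' rule and (5) give $\sum_tG_t(z,z')^2\le C(V(z)+V(z'))$. Thus, for all $z,z'$,
$$\mathbb E\sum_tG_t(z,z')^2\le C\varepsilon^2,\qquad \mathbb E\Big(\sum_tG_t(z,z')^2\Big)^2\le C\varepsilon^2.\tag{10}$$
Inserting (9) and (10) into (6), with $G_t^{(2)}=0$, gives $m^2\beta_\theta\le C\Psi(Tb^2,m^2\varepsilon^2)$. This is (i).

### Step 5: The terms $d$ and $k$ in part (ii)

Let $b=1$. Write $R_t(y\mid z)$ for the density of the message when the sampled record is $z$. Then $B_t(z)=R_t(y_t\mid z)$ and $mK_t(z_1)=\sum_jB_t(z_j)$.

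Put $h_t=B_t(z_1)/\sum_jB_t(z_j)$. On $A_t$, the conditional density of $z_1$ given $\mathcal G_t$ is bounded below on $S_t$ by a universal constant. So (5) gives $\|G_t\|_2^2\le C\,\mathbb E[h_t^2\mid\mathcal G_t]$. With the convention $0/0=0$,
$$\mathbb E[h_t^2\mid Z,\mathcal H_{t-1}]\le\frac1m\int\max_zR_t(y\mid z)\,\frac{R_t(y\mid z_1)}{\sum_jR_t(y\mid z_j)}\,dy .$$
By exchangeability, the last fraction has mean at most $1/m$ given $\mathcal H_{t-1}$. Moreover, $\int\max_zR_t(y\mid z)\,dy\le2^{\min\{d,k\}}$. Hence $\mathbb E\|G_t\|_2^2\le C2^{\min\{d,k\}}/m^2$. Now (6) and (9) give
$$m^2\beta_\theta\le C\Psi(T,T2^{\min\{d,k\}})\le CT\min\{d,k\}.$$

### Step 6: The term $\log(1+\Gamma/T)$ in part (ii)

Keep $b=1$ and put $J=\lfloor\Lambda/(4\varepsilon)\rfloor$, so that $\Lambda/(8\varepsilon)\le J\le m$. Iterating Definition 2 shows that datasets differing in $J$ records satisfy the DP inequality with parameters $(J\varepsilon,\delta_J)$, where
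$$\delta_J:=\delta^{3/4}/\varepsilon\ \ge\ \delta e^{J\varepsilon}/\varepsilon.$$
Assumption 2 gives $\delta_J\le\varepsilon^2/(m\varepsilon)^3\le\varepsilon^2/\Lambda^2$.

Condition on $Z$, fix $z$, and let $Z'$ be $Z$ with its first $J$ records replaced by $z$. The likelihood ratio of the transcript under $Z'$ against $Z$ is $\prod_t(1+a_t(z))$, where
$$a_t(z)=\frac{JB_t(z)-\sum_{j\le J}B_t(z_j)}{\sum_{j\le m}B_t(z_j)}\ge-1,\qquad \mathbb E[a_t(z)\mid Z,\mathcal H_{t-1}]\le0 .$$
Let $p$ be the probability that this product is less than $e^{-J\varepsilon}/2$. Group privacy gives $p\le p/2+\delta_J$, so $p\le2\delta_J$. Also, $\prod_t(1+a_t(z)/2)$ is the terminal value of a nonnegative supermartingale started at one, so it exceeds $e^\Lambda$ with probability at most $\delta$. Outside these two events,
$$\sum_t\log\Big(1+\frac{a_t(z)^2}{4(1+a_t(z))}\Big)=\sum_t\log\frac{(1+a_t(z)/2)^2}{1+a_t(z)}\le2\Lambda+J\varepsilon+\log2\le3\Lambda.$$
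Each summand is at least $\min\{a_t(z)^2,1\}/9$. Thus $\sum_t\min\{a_t(z)^2,1\}\le27\Lambda$ with probability at least $1-3\delta_J$.

Define
$$\tilde G_t(z,z')=\frac{B_t(z)-B_t(z')}{\sum_jB_t(z_j)}=\frac{a_t(z)-a_t(z')}J .$$
The first expression shows that $\tilde G_t$ is symmetric in the records. Suppressing $(z,z')$, put
$$N_t=\sum_{s\le t}\min\{J^2G_s^2,1\},\qquad \tilde N_t=\sum_{s\le t}\min\{J^2\tilde G_s^2,1\}.$$
The preceding bound, applied to $z$ and to $z'$, gives
$$\mathbb P(\tilde N_T>108\Lambda)\le6\delta_J.\tag{11}$$

By (5), $|G_s|\le e^8|\tilde G_s|$ always, so $N_t\le e^{16}\tilde N_t$. If $G_t(z,z')\ne0$, then $A_s$ holds and $z,z'\in S_s$ for all $s\le t$. In that case we also have $\tilde N_t\le e^{16}N_t$.

Let $\Lambda'=108e^{16}\Lambda$, and separate the large increments by setting
$$G_t^{(2)}=G_t\,\mathbf 1\{|G_t|>1/J,\ N_t\le\Lambda'\},\qquad G_t^{(1)}=G_t-G_t^{(2)}.$$
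Both parts are $\mathcal G_t$-measurable and satisfy (9) and (10).

*The first part.* We have
$$\sum_t(G_t^{(1)})^2\le\frac{\Lambda'}{J^2}+\mathbf 1\{\tilde N_T>108\Lambda\}\sum_tG_t^2 .$$
By Cauchy–Schwarz, (10) and (11), the expectation is at most
$$C\varepsilon^2/\Lambda+C\varepsilon\sqrt{\delta_J}\le C\varepsilon^2/\Lambda.$$
This part therefore contributes at most $Cm^{-2}\Psi(T,\Gamma)$ to (6).

*The second part.* Since $|G_t|\le C\varepsilon$,
$$\|G_t^{(2)}\|_1\le\Phi_t:=C\varepsilon\,\mathbb E_P\Big[\min\{J^2\tilde G_t^2,1\}\,\mathbf 1\{\tilde N_t\le e^{16}\Lambda'\}\Big].$$
Each $\Phi_t$ is symmetric, and $\sum_t\Phi_t\le C\varepsilon\Lambda$ on every sample path. Applying (8) with $\xi=\|G_t^{(2)}\|_1\le\|G_t\|_1$ gives
$$\sum_t\mathbb E\|G_t^{(2)}\|_1^2\le C\varepsilon\Lambda/m.$$
Together with (9) and (10), this bounds the contribution to (6) by $Cm^{-2}\Psi(T_0,\Lambda\Gamma)$, where $T_0=\min\{T,m\varepsilon\Lambda\}$.

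Assumption 2 gives $\Gamma/T_0\ge m\varepsilon/\Lambda^2\ge\Lambda$. Hence $1+\Lambda\Gamma/T_0\le(1+\Gamma/T_0)^2$, and
$$\Psi(T_0,\Lambda\Gamma)\le2\Psi(T_0,\Gamma)\le2\Psi(T,\Gamma).$$
We conclude that $m^2\beta_\theta\le CT\log(1+\Gamma/T)$. With Step 5, this proves (ii).

### Step 7: Part (iii)

Let $d=1$. By (5),
$$\|G_t\|_2^2\le C\big(\sqrt{K_t(1)}-\sqrt{K_t(-1)}\big)^2/K_t(z_1).$$
Take the mean given $(Z,\mathcal H_{t-1})$. By data processing, it is at most $C$ times the squared Hellinger distance between the laws of a batch from $(1,W)$ and a batch from $(-1,W)$.

Let $m_+$ be the number of ones in $W$. Compare both laws with a batch from the pool $(1,-1,W)$, and let $X$ be the number of ones in that batch. The hypergeometric formula gives the two likelihood ratios
$$\frac{1-(b-X)/(m-m_+)}{1-b/(m+1)}\qquad\text{and}\qquad\frac{1-X/(m_++1)}{1-b/(m+1)}.$$
Since $\operatorname{Var}X\le b/4$, the two $\chi^2$ divergences are at most $b/(m-m_+)^2$ and $b/(m_++1)^2$. The squared Hellinger distance is at most twice their sum.

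The variable $m_+$ is binomial with $m-1$ trials and success probability in $[\frac14,\frac34]$. Hence
$$\mathbb E(m_++1)^{-2}\le2\,\mathbb E\frac1{(m_++1)(m_++2)}\le \frac{32}{m^2},$$
and the same bound holds for $\mathbb E(m-m_+)^{-2}$. Thus $\mathbb E\|G_t\|_2^2\le Cb/m^2$. Inequality (6) and $\Psi(u,x)\le x$ give (iii). ∎

## Appendix C. Proof of Lemma 2

It suffices to bound the risk under a distribution on datasets. The first case uses Fisher information, as in Barnes et al. (2020). The second adapts the padding idea of Bassily et al. (2014) and covers errors below the statistical sampling error.

**Case 1: $Q\le dm/16$.** Draw $\theta$ from the prior of Lemma 5 and the records from $P_\theta$. The likelihood of the transcript is a polynomial in $\theta$, so the experiment is regular.

Fix $\theta$ and put $U_i=\sum_j(\zeta_i^{(j)}-\theta)$. The $h$th coordinate of the score is $\sum_i\mathbb E[U_i\mid\mathcal H_T]_h/(1-\theta_h^2)$. For $i\ne i'$, conditional independence of the datasets gives
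$$\mathbb E\big\langle\mathbb E[U_i\mid\mathcal H_T],\mathbb E[U_{i'}\mid\mathcal H_T]\big\rangle=\mathbb E\langle U_i,U_{i'}\rangle=0.$$
Exchangeability and Jensen's inequality give $\mathbb E\|\mathbb E[U_i\mid\mathcal H_T]\|^2\le m^2\beta\le Q$. The Fisher information therefore has trace at most $2nQ$, and Lemma 5 yields
$$\mathbb E\|\hat u-\theta\|^2\ge\frac{d^2}{2nQ+40d}.$$

On the other hand, $\mathbb E\|\bar z-\theta\|^2\le d/(nm)$. This is at most a quarter of the last bound, because $Q\le dm/16$ and $m\ge320$. The triangle inequality in $L^2$ gives
$$\mathbb E\|\hat u-\bar z\|^2\ge\frac{d^2}{4(2nQ+40d)}.$$

**Case 2: $Q>dm/16$.** Draw all records uniformly, so that $\theta=0$. Put
$$m_0=\min\big\{m,\ \max\{1,\lfloor dm^2/(2Q)\rfloor\}\big\}\ \ge\ \frac{dm^2}{16Q}.$$
Give the estimator, but not the protocol, all records except the first $m_0$ of each client.

Consider the sum of one client's hidden records. If $m_0\ge2$, then $m_0\beta\le d/2$. By exchangeability and Jensen's inequality, the expected posterior variance of this sum is at least
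$$m_0d-m_0^2\beta\ge m_0d/2.$$
If $m_0=1$, DP implies that any guess of a coordinate of the hidden record is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)\ge1/5$. The expected posterior variance is then at least $d/5$.

The clients' hidden records are independent under the posterior, so these variances add. Hence
$$\mathbb E\|\hat u-\bar z\|^2\ge\frac{nm_0d}{5n^2m^2}\ge\frac{d^2}{80\,nQ}.\qquad∎$$

For Remark 3, note that with $b=1$ the transcript depends on at most $nT$ records. Its Fisher information thus has trace at most $2nTd$, whether or not the protocol is private. If $m\ge320$ and $T\le m/16$, the argument of Case 1 with $Q=Td$ gives $d^{-1}\mathbb E\|\hat u-\bar z\|^2\ge c/(nT)$.

## Appendix D. Proofs of Theorems 2 and 3

**Lower bounds.** For problem (1) we have $x^*=r\bar z$. Every $\hat x\in\mathbb R^d$ satisfies
$$f(\hat x)-f(x^*)=\frac{L_0^2}{8\mu}\cdot\frac1d\,\|\hat x/r-\bar z\|^2.$$
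Lemma 2 and Theorem 1(ii) give the lower bound of Theorem 2. Lemma 2 and Theorem 1(i) give the second term in the lower bound of Theorem 3.

For the first term, restrict the records to $\pm(1,\dots,1)$ and replace $\hat x/r$ by the average of its coordinates. This cannot increase the normalized squared error, and it produces a private memoryless protocol in dimension one. Lemma 2 and Theorem 1(iii) give $cL_0^2/(\mu nTb)$. The larger of the two lower bounds is at least half their sum.

**Upper bound of Theorem 2.** The sparse rule is unbiased, and each client's rescaled message has squared norm $L_0^2d/(k_0\gamma^2)$. The clients' messages are independent given the data and the query point, so
$$\sigma^2\le \frac{L_0^2d}{nk_0\gamma^2}.$$
If $\varepsilon_0\le1$, then $k_0\gamma^2\ge c\varepsilon_0^2\ge c\,\Gamma/T$. If $\varepsilon_0>1$, then $\gamma\ge c$ and $\varepsilon_0\ge\frac18\log(1+\Gamma/T)$. In both cases,
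$$k_0\gamma^2\ge c\min\{d,k,\log(1+\Gamma/T)\}.$$
Proposition 1 and Lemma 4 give the bound.

The final assertions of the theorem follow because $\mathcal R\ge1/(nT)$ always, and $\mathcal R\ge1/T$ when $d\ge n\log(1+\Gamma)$.

**Upper bound of Theorem 3.** The Gaussian rule is unbiased with
$$\sigma^2\le\frac{L_0^2}{nb}+\frac{4L_0^2d}{nb^2\nu}.$$
If $Tb^2\le\Gamma$, then $T\le m^2$ and $\log(2T/\delta)\le2\Lambda$. Since $\varepsilon_0\ge\frac18\log(1+\Gamma/(Tb^2))$,
$$\nu\ge c\log^2\big(1+\Gamma/(Tb^2)\big)/\Lambda.$$
Proposition 1 and Lemma 4 again give the bound.

Finally, suppose $Tb^2\le m^{-a}\Gamma$ and $\delta\ge m^{-1/a}$. The ratio of the two dimension-dependent terms is then
$$\frac{\Lambda\log\big(1+m^2\varepsilon^2/(Tb^2)\big)}{\log^2\big(1+\Gamma/(Tb^2)\big)}\le\frac{(a^{-1}\log m)(3\log m)}{a^2\log^2m}=\frac3{a^3}.\qquad∎$$
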